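# A Direct Proof of Strong Stationarity for Optimization Problems with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Červinka, Kanzow, and Schwartz showed that a local minimum of the continuous reformulation of a smooth cardinality-constrained problem is strongly stationary whenever a Guignard-type condition, called CC-GCQ, holds there. We prove this theorem, under the same assumptions, by one application of Farkas' lemma in the original variables. The proof needs no decomposition of cones, no standard constraint qualification, and no multipliers for the auxiliary variables. We also show that CC-GCQ is the weakest condition on the constraints that gives this conclusion for all continuously differentiable objective functions.

**Key Words:** Cardinality constraints, strong stationarity, Guignard constraint qualification, Farkas' lemma.

## 1 Introduction

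Let $f, g_i, h_i:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable, and let $\kappa<n$. We are concerned with the *cardinality-constrained problem*

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in X,\ \ \|x\|_0\le\kappa, \tag{1}$$

where $\|x\|_0$ counts the nonzero entries of $x$ and

$$X:=\{x\in\mathbb{R}^n \mid g_i(x)\le 0\ (i=1,\dots,m),\ h_i(x)=0\ (i=1,\dots,p)\}. \tag{2}$$

Such problems arise, for instance, in portfolio selection [4] and in regression [11]. Burdakov, Kanzow, and Schwartz [6] replaced (1) by the *relaxed program*

$$\min_{x,y}\ f(x)\quad\text{s.t.}\quad x\in X,\quad e^Ty\ge n-\kappa,\quad 0\le y_i\le 1,\quad x_iy_i=0\quad(i=1,\dots,n), \tag{3}$$

whose global minima have the solutions of (1) as their $x$-parts; see [8] for a related reformulation.

The main result of Červinka, Kanzow, and Schwartz [7, Theorem 4.2] says that a local minimum of (3) is strongly stationary if it satisfies the problem-tailored constraint qualification CC-GCQ. Their proof has four steps:

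1. The tangent cone and the CC-linearization cone are split into pieces, one for each subset of the bi-active indices.
2. The polars of the linearized pieces are computed, and the multipliers of two pieces are merged. This yields the standard Guignard condition for (3).
3. The KKT theorem is applied to (3) in the variables $(x,y)$.
4. The KKT conditions are converted into strong stationarity by a result from [6].

The simplest earlier argument that we know is due to Krulikovski, Ribeiro, and Sachine [10, Theorem 3.3], and it is the one closest to ours. For affine $g_i$ and $h_i$, they verify the Guignard condition by writing a linearized direction as $(u,v)=(u,0)+(0,v)$ and showing that both summands are tangent. This replaces steps 1 and 2 in the affine case, while steps 3 and 4 are still needed to reach strong stationarity. Feasible curves along which $y$ is constant also appear in the second-order analysis of Bucher and Schwartz [5, Lemma 3.4], under a linear independence assumption.

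Our proof covers the general nonlinear case and uses none of the four steps. We take the directions $(u,0)$ from [10] and observe that they suffice on their own. They belong to the CC-linearization cone by its definition, and Farkas' lemma applied to them produces exactly the multipliers of strong stationarity.

Section 2 collects standard material, and Section 3 recalls the definition of CC-GCQ. Section 4 contains the theorem and its proof. Section 5, on which that proof does not depend, compares the tailored constraint qualifications with standard ones and establishes a converse of the theorem.

Notation: We write $e_i$ for the unit vectors and $e$ for their sum. A direction in the space of the variables $(x,y)$ is denoted by $(u,v)$. Results of [7] are numbered as in the preprint.

## 2 Preliminaries

Here we fix the terminology for standard nonlinear programs and state the one tool that the main proof requires.

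Let $\Omega\subseteq\mathbb{R}^N$ be described by continuously differentiable constraints $G_i(z)\le0$ and $H_j(z)=0$, and let $z^*\in\Omega$. The *tangent cone* and the *linearization cone* at $z^*$ are

$$\begin{aligned}
\mathcal{T}_\Omega(z^*)&:=\{d \mid \exists\{z^k\}\subseteq\Omega,\ \exists\, t_k\downarrow0:\ (z^k-z^*)/t_k\to d\},\\
\mathcal{L}_\Omega(z^*)&:=\{d \mid \nabla G_i(z^*)^Td\le0\ (i: G_i(z^*)=0),\ \nabla H_j(z^*)^Td=0\ (\text{all } j)\}.
\end{aligned}$$

A first-order expansion shows that $\mathcal{T}_\Omega(z^*)\subseteq\mathcal{L}_\Omega(z^*)$. The *Abadie constraint qualification* (ACQ) requires these two cones to be equal. The *Guignard constraint qualification* (GCQ) requires their polars to be equal, where the *polar* of a cone $\mathcal{C}$ is $\mathcal{C}^\circ:=\{w\mid w^Td\le0\ \forall d\in\mathcal{C}\}$.

The next result is classical and is used in [7] as well. So that the main proof rests on no citation, we include an inductive argument, which is that of Bartl [2].

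**Lemma 2.1 (Farkas)** *Let $a_1,\dots,a_r,b_1,\dots,b_s,c\in\mathbb{R}^n$. Suppose that $c^Tu\le0$ whenever $a_i^Tu\le0$ for all $i$ and $b_j^Tu=0$ for all $j$. Then $c=\sum_i\lambda_ia_i+\sum_j\mu_jb_j$ for some $\lambda_i\ge0$ and $\mu_j\in\mathbb{R}$.*

**Proof:** Writing each equation as two inequalities, we may assume $s=0$. We use induction on $r$. For $r=0$, the choice $u=c$ gives $c=0$.

Let $r\ge1$. If the hypothesis remains true without $a_r$, take $\lambda_r=0$. Otherwise, some $w$ satisfies $a_i^Tw\le0$ $(i<r)$ and $c^Tw>0$. Then $a_r^Tw>0$, and we scale $w$ so that $a_r^Tw=1$. For arbitrary vectors $a$ and $u$, put $a':=a-(a^Tw)a_r$ and $\hat u:=u-(a_r^Tu)w$. Then $(a')^Tu=a^T\hat u$ and $a_r^T\hat u=0$. Hence $(a_i')^Tu\le0$ $(i<r)$ implies $(c')^Tu=c^T\hat u\le0$. By induction, $c'=\sum_{i<r}\lambda_ia_i'$ with $\lambda_i\ge0$, that is,

$$c=\sum_{i<r}\lambda_ia_i+\Big(c^Tw-\sum_{i<r}\lambda_i\,a_i^Tw\Big)a_r .$$

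The last coefficient is positive. $\square$

## 3 Problem-tailored Constraint Qualifications

This section restates the definitions of [7], with the conditions on $u$ and on $v$ listed separately.

Let $Z$ denote the feasible set of (3), and fix $(x^*,y^*)\in Z$ for the rest of the paper. Put $I_g:=\{i\mid g_i(x^*)=0\}$, and partition $\{1,\dots,n\}$ into

$$J:=\{i\mid y_i^*>0\},\qquad I_{00}:=\{i\mid x_i^*=y_i^*=0\},\qquad I_{\pm0}:=\{i\mid x_i^*\ne0\}.$$

Feasibility gives $x_i^*=0$ on $J$ and $y_i^*=0$ on $I_{\pm0}$. In [7], the set $J$ is written as $I_{0+}\cup I_{01}$. Define the cones

$$\begin{aligned}
A:=\{u\in\mathbb{R}^n\mid\ &\nabla g_i(x^*)^Tu\le0\ (i\in I_g),\quad \nabla h_i(x^*)^Tu=0\ (i=1,\dots,p),\quad u_i=0\ (i\in J)\},\\
B:=\{v\in\mathbb{R}^n\mid\ &e^Tv\ge0\ \text{ if } e^Ty^*=n-\kappa,\\
&v_i=0\ (i\in I_{\pm0}),\quad v_i\ge0\ (i\in I_{00}),\quad v_i\le0\ (i: y_i^*=1)\}.
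\end{aligned}$$

The *CC-linearization cone* of [7] is

$$\mathcal{L}_Z^{CC}(x^*,y^*):=\{(u,v)\mid u\in A,\ v\in B,\ u_iv_i=0\ (i\in I_{00})\}. \tag{4}$$

**Definition 3.1** *The point $(x^*,y^*)$ satisfies*

(a) CC-ACQ *if $\mathcal{T}_Z(x^*,y^*)=\mathcal{L}_Z^{CC}(x^*,y^*)$;*

(b) CC-GCQ *if $\mathcal{T}_Z(x^*,y^*)^\circ=\mathcal{L}_Z^{CC}(x^*,y^*)^\circ$.*

## 4 Stationarity Conditions

We now recall the notion of strong stationarity from [6, 7] and prove [7, Theorem 4.2].

**Definition 4.1** *The point $(x^*,y^*)$ is* S-stationary *(strongly stationary) if there are $\lambda_i\ge0$ and $\mu_i,\gamma_i\in\mathbb{R}$ with*

$$\nabla f(x^*)+\sum_{i\in I_g}\lambda_i\nabla g_i(x^*)+\sum_{i=1}^p\mu_i\nabla h_i(x^*)+\sum_{i\in J}\gamma_ie_i=0. \tag{5}$$

**Theorem 4.2** *If $(x^*,y^*)$ is a local minimum of (3) and satisfies CC-GCQ, then it is S-stationary.*

**Proof:** Let $(u,v)\in\mathcal{T}_Z(x^*,y^*)$, with associated sequences $(x^k,y^k)\in Z$ and $t_k\downarrow0$. Local minimality gives

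$$\nabla f(x^*)^Tu=\lim_{k\to\infty}\frac{f(x^k)-f(x^*)}{t_k}\ge0 .$$

Thus $(-\nabla f(x^*),0)$ lies in $\mathcal{T}_Z(x^*,y^*)^\circ$, which equals $\mathcal{L}_Z^{CC}(x^*,y^*)^\circ$ by CC-GCQ.

For every $u\in A$, the pair $(u,0)$ satisfies all conditions in (4). Therefore

$$-\nabla f(x^*)^Tu\le0\qquad\forall u\in A.$$

Farkas' lemma, applied with $c=-\nabla f(x^*)$ to the linear system that defines $A$, yields (5). $\square$

## 5 Comparison with Standard Constraint Qualifications

The proof above bypasses the results of [7] on constraint qualifications. Two of them, Theorems 3.7 and 3.12 there, are of independent interest. We give short proofs of both and add a converse of Theorem 4.2.

Let $I_0:=J\cup I_{00}=\{i\mid x_i^*=0\}$. For $J\subseteq K\subseteq I_0$, consider the set

$$X_K:=\{x\in X\mid x_i=0\ (i\in K)\},$$

described by the constraints in (2) and the equations $x_i=0$. Its linearization cone at $x^*$ is $\{u\in A\mid u_i=0\ (i\in K)\}$. In particular, $\mathcal{L}_{X_J}(x^*)=A$.

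### 5.1 Guignard-type Conditions

We first record three elementary facts.

**Lemma 5.1** *The following statements hold:*

(a) *$X_J\times\{y^*\}\subseteq Z$, and $x\in X_J$ for all $(x,y)\in Z$ sufficiently close to $(x^*,y^*)$.*

(b) *If $v\in B$, then $(x^*,y^*+tv)\in Z$ for all sufficiently small $t>0$.*

(c) *$\mathcal{L}_Z(x^*,y^*)=A\times B$.*

**Proof:** (a) The inclusion holds because $y^*$ vanishes outside $J$. Near $y^*$ we have $y_i>0$ for $i\in J$, which forces $x_i=0$.

(b) By the definition of $B$, the vector $y^*+tv$ satisfies the linear constraints on $y$ that are active at $y^*$, and it vanishes on $I_{\pm0}$. The inactive constraints hold for small $t$.

(c) The linearization of $x_iy_i=0$ is $y_i^*u_i+x_i^*v_i=0$. This means $u_i=0$ for $i\in J$ and $v_i=0$ for $i\in I_{\pm0}$, and it is void for $i\in I_{00}$. The other constraints give the remaining conditions in $A$ and $B$. $\square$

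The next proof uses the splitting $(u,v)=(u,0)+(0,v)$ of [10].

**Proposition 5.2** *We have*

$$\mathcal{L}_Z(x^*,y^*)^\circ=\mathcal{L}_Z^{CC}(x^*,y^*)^\circ=A^\circ\times B^\circ\qquad\text{and}\qquad\mathcal{T}_Z(x^*,y^*)^\circ=\mathcal{T}_{X_J}(x^*)^\circ\times B^\circ .$$

**Proof:** Suppose that cones $P$ and $\mathcal{C}$ satisfy

$$(P\times\{0\})\cup(\{0\}\times B)\subseteq\mathcal{C}\subseteq P\times B. \tag{6}$$

The first inclusion gives $\mathcal{C}^\circ\subseteq P^\circ\times B^\circ$, and the second gives the reverse inclusion. So it suffices to check (6) in each case.

For the two linearization cones, (6) holds with $P=A$ by Lemma 5.1 (c) and by (4). For $\mathcal{C}=\mathcal{T}_Z(x^*,y^*)$, take $P=\mathcal{T}_{X_J}(x^*)$. The first inclusion follows from Lemma 5.1 (a) and (b). If $(u,v)\in\mathcal{C}$, then $u\in P$ by Lemma 5.1 (a), and $v\in B$ because $\mathcal{C}\subseteq\mathcal{L}_Z(x^*,y^*)=A\times B$. $\square$

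For the converse of Theorem 4.2 we need the following known result [12, Proposition 6.5 and Theorem 6.11], which goes back to Gould and Tolle [9].

**Lemma 5.3** *Let $x^*\in\Omega\subseteq\mathbb{R}^n$ and $w\in\mathcal{T}_\Omega(x^*)^\circ$. Then there is a continuously differentiable $f:\mathbb{R}^n\to\mathbb{R}$ with $\nabla f(x^*)=-w$ that attains its minimum over $\Omega$ at $x^*$.*

**Theorem 5.4** *For $(x^*,y^*)\in Z$, the following are equivalent:*

(a) *CC-GCQ holds at $(x^*,y^*)$.*

(b) *GCQ holds for $Z$ at $(x^*,y^*)$.*

(c) *GCQ holds for $X_J$ at $x^*$.*

(d) *For every continuously differentiable $f:\mathbb{R}^n\to\mathbb{R}$ such that $(x^*,y^*)$ is a local minimum of (3), this point is S-stationary.*

**Proof:** Since $B^\circ\ne\emptyset$, Proposition 5.2 shows that each of (a) and (b) is equivalent to $\mathcal{T}_{X_J}(x^*)^\circ=A^\circ$, which is (c). By Theorem 4.2, (a) implies (d).

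Assume (d), and let $w\in\mathcal{T}_{X_J}(x^*)^\circ$. Choose $f$ as in Lemma 5.3 with $\Omega=X_J$. By Lemma 5.1 (a), the point $(x^*,y^*)$ is a local minimum of (3). Hence (5) holds with $\nabla f(x^*)=-w$, and multiplying it by any $u\in A$ gives $w^Tu\le0$. Thus $\mathcal{T}_{X_J}(x^*)^\circ\subseteq A^\circ$. The reverse inclusion follows from $\mathcal{T}_{X_J}(x^*)\subseteq A$, so (c) holds. $\square$

The equivalence of (a) and (b) is [7, Theorem 3.7]. We are not aware of an earlier statement of (c) or (d) as a characterization of CC-GCQ. Note that (d) involves only objective functions that are independent of $y$, whereas the theorem of [9], applied to $Z$, involves all functions of $(x,y)$.

### 5.2 Abadie-type Conditions

A system of constraints satisfies the *constant positive linear dependence condition* (CPLD) at a feasible point if the following holds for every subfamily of the active constraints. Whenever a nontrivial linear combination of their gradients, with nonnegative coefficients for the inequalities, vanishes at that point, these gradients are linearly dependent throughout a neighborhood of it. It is known that CPLD implies ACQ [1, 3]. The condition CC-CPLD of [7] is CPLD for $X_{I_0}$ at $x^*$.

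**Theorem 5.5** *Suppose that ACQ holds for $X_K$ at $x^*$ whenever $J\subseteq K\subseteq I_0$. Then CC-ACQ, and hence CC-GCQ, holds at $(x^*,y^*)$. The assumption is satisfied if all $g_i$ and $h_i$ are affine, and also if CC-CPLD holds.*

**Proof:** Let $(u,v)\in\mathcal{T}_Z(x^*,y^*)$, with associated sequences $(x^k,y^k)$ and $t_k$. Then $(u,v)\in A\times B$ by Lemma 5.1 (c), and $u_iv_i=\lim_k x_i^ky_i^k/t_k^2=0$ for $i\in I_{00}$. Hence $(u,v)\in\mathcal{L}_Z^{CC}(x^*,y^*)$.

Conversely, let $(u,v)\in\mathcal{L}_Z^{CC}(x^*,y^*)$, and put $K:=J\cup\{i\in I_{00}\mid v_i\ne0\}$. By (4), we have $u\in\mathcal{L}_{X_K}(x^*)$. So ACQ provides $x^k\in X_K$ and $t_k\downarrow0$ with $(x^k-x^*)/t_k\to u$. The vector $y^k:=y^*+t_kv$ vanishes outside $K$, and by Lemma 5.1 (b) it satisfies the linear constraints on $y$ for large $k$. Thus $(x^k,y^k)\in Z$ for large $k$, and $(u,v)\in\mathcal{T}_Z(x^*,y^*)$.

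Finally, affine systems satisfy ACQ. Moreover, CPLD for $X_{I_0}$ passes to each $X_K$, whose constraints form a subfamily, and it then implies ACQ for $X_K$. $\square$

This recovers [7, Corollary 3.9 and Theorem 3.12].

**Remark 5.6** Theorem 4.2 contains Farkas' lemma as a special case, so its proof uses no tool stronger than the theorem itself. Given data that satisfy the hypothesis of Lemma 2.1, consider (3) in the variables $(x,x_{n+1})\in\mathbb{R}^{n+1}$ with $\kappa=n$, objective function $-c^Tx$, and constraints $a_i^Tx\le0$, $b_j^Tx=0$. The origin together with $y^*=e_{n+1}$ is a minimum, and CC-GCQ holds by the affine case of Theorem 5.5. The first $n$ components of (5) are then the conclusion of Lemma 2.1.

## 6 Final Remarks

The proof of Theorem 4.2 relies on two properties of (3): the objective function does not depend on $y$, and the CC-linearization cone contains $A\times\{0\}$. The second property has no counterpart for general programs with complementarity constraints, where further constraints may couple the complementary variables; compare [10, Example 3.4]. Theorem 5.4 shows that the assumption of Theorem 4.2 cannot be weakened without taking the particular objective function into account. It also shows that CC-GCQ can be checked in the original variables, and that it depends on $y^*$ only through the support $J$.
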